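# Non-Parametric Regression with Order Constraints below the Continuity Threshold: Sharp Rate Exponents for Almost Every Equispaced Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rates given by Dechevsky and MacGibbon (2009) for order-constrained wavelet and kernel estimators on $B^s_{pq}$ require $s>d/p$, and these authors regard rougher Besov spaces as unsuited to deterministic design. We determine how far this restriction can be relaxed when a periodic function is observed in Gaussian noise on the grids $x+n^{-1}\mathbb Z^d$, and a rate must hold along all $n$ for almost every shift $x$.

For every $d$, for $0<s<d/p$, and for $L_{p_1}$-loss with $\max\{p,2\}\le p_1<\infty$, we prove a lower bound for all estimators and an upper bound. Their exponents agree for bounded constraints that leave a gap, for one-sided constraints when $s>d/p-d/p_1$, and for a scale of unbounded constraints in between. The exponent depends on the constraints, and can be smaller than in white noise. For $p=p_1=2$ the usual exponent $s/(2s+d)$ survives exactly when
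$$s\ge\max_{1\le k\le d}\frac{dk}{2(d+k(k+1))}\sim\frac{\sqrt d}4,\qquad\text{respectively}\qquad s\ge\frac d{1+\sqrt{4d+5}}\sim\frac{\sqrt d}2,$$
under the constraints $0\le f\le1$, respectively $f\ge0$. The main tool is a multivariate maximal inequality for local averages over grids.

**Résumé**

Nous étudions la régression gaussienne périodique sous contraintes d'ordre, pour presque tout décalage d'un plan équidistant, lorsque $s<d/p$ et $\max\{p,2\}\le p_1<\infty$. Nous déterminons, en toute dimension, l'exposant optimal de convergence pour trois familles de contraintes.

## 1 Introduction

Suppose that an unknown function $f$ lies in a Besov ball and between two given functions $v$ and $w$. Dechevsky and MacGibbon (2009) showed how to truncate and smooth an estimator so that it respects such bounds and keeps its $L_{p_1}$-rate. Their Section 4 applies this to the estimators of Delyon and Juditsky (1996) and Lepski et al. (1997) under the assumption $s>d/p$, which makes $f$ continuous. Their Remark 6.5 argues that, for deterministic design, Besov spaces should be abandoned below this threshold in favour of the A-spaces, which control local oscillations. We ask how much Besov smoothness an equispaced design really needs, and whether the constraints can take the place of some of it.

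Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\Gamma_n(x)=x+n^{-1}\mathbb Z^d\subset\mathbb T^d$ be the grid of $N=n^d$ points through $x$. The observations are
$$Y_y=f(y)+\sigma\xi_y,\qquad y\in\Gamma_n(x),\tag{1}$$
where $\sigma>0$ and the $\xi_y$ are independent standard normal variables. An estimator $\widehat f_n$ may depend on $x$. Its risk is $\mathcal R_n(f,x)=E\|\widehat f_n-f\|_{p_1}$. We assume throughout that
$$1\le p<\infty,\quad 1\le q\le\infty,\quad 0<s<d/p,\quad \max\{p,2\}\le p_1<\infty,\tag{2}$$
and consider the class
$$\mathcal F=\{f:\ \|f\|_{B^s_{pq}}\le L,\ v\le f\le w\}.$$
The values $v=-\infty$ and $w=+\infty$ are allowed.

The Besov norm does not control the values of $f$ on the grids through one prescribed $x$. However, changing $f$ on a null set changes (1) only for a null set of shifts. This leads to the following criterion.

**Definition 1.1** *The exponent $\alpha(\mathcal F)$ is the supremum of all $a$ for which there is a sequence of estimators such that, for every $f\in\mathcal F$,*
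$$\mathcal R_n(f,x)=O(N^{-a})\quad(n\to\infty)\qquad\text{for almost every }x.$$
*The exceptional set may depend on $f$, and the constant on $f$ and $x$.*

We measure the strength of the constraints by a parameter $\beta$ with
$$0\le\beta\le\frac1p-\frac sd,\qquad \beta<\frac1{p_1}.\tag{3}$$

**Definition 1.2** *The class $\mathcal F$ is $\beta$-narrow if there is $K$ such that the decreasing rearrangement of every $f\in\mathcal F$ satisfies $f^*(t)\le Kt^{-\beta}$ for $0<t\le1$.*

Bounded constraints give $\beta=0$. For $\beta=1/p-s/d$ the inequality holds without any constraints (see the Appendix). Put
$$\kappa=sp,\qquad \eta=\frac{\kappa}{1-p\beta}\in[\kappa,d],\qquad \theta=\max_{1\le k\le d}\frac{\min\{k,\eta\}\,(k-\kappa)}{k(k+1)}>0,\tag{4}$$
where $k$ runs over integers, and
$$\alpha_1=\frac s{2s+d},\qquad \alpha_2=\frac\eta d\Big(\frac1{p_1}-\beta\Big)\frac\kappa{\kappa+\theta},\qquad \alpha=\min\{\alpha_1,\alpha_2\}.\tag{5}$$
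We prove that $\alpha(\mathcal F)\ge\alpha$ for every $\beta$-narrow class, and that $\alpha(\mathcal F)\le\alpha$ whenever the constraints leave a corresponding amount of room.

The exponent $\alpha_2$ comes from aliasing. A comb with thin teeth can have the same values on a grid as a solid bump. For one grid size this needs an unlikely shift, but a single comb serves many neighbouring sizes. The integer $k$ in (4) is the number of directions in which the teeth are thin.

The closest statistical results concern models without a design. For bounded functions in white noise, the exponent in the range (2) is
$$\min\Big\{\frac s{2s+d},\ \frac{sp}{dp_1}\Big\}.\tag{6}$$
See the discussion in Lepski (2015, Section 1.3) of the density results of Goldenshluger and Lepski (2014), and see del Álamo et al. (2021) for bounded variation. Error bounds on a prescribed grid use pointwise information on $f$, such as averaged moduli or one-sided approximation (Sendov and Popov (1988); Prestin and Xu (1994); Kolomoitsev (2026)).

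Definition 1.1 is modelled on the theory of Riemann sums. For integrable $f$ on $\mathbb T$, the averages over $\Gamma_n(x)$ converge almost everywhere along powers of two (Jessen (1934)). They need not do so along all $n$ (Marcinkiewicz and Zygmund (1937); Ursell (1937)), even for bounded $f$ (Rudin (1964)). Any positive power of $L_2$-smoothness restores convergence (Marcinkiewicz and Salem (1940)). We borrow from this literature the use of many grids to hit one small set, and the use of the divisor bound. Those results concern one global average, whereas estimating $f$ requires all local averages together. We know of no earlier determination of $\alpha(\mathcal F)$.

Section 2 gives the example and the lower bound, and Section 3 the maximal inequality and the upper bound. Section 4 specializes them to particular constraints. All proofs are in Section 5, and Section 6 discusses the scope of the results. Notation and standard facts are gathered in the Appendix.

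## 2 Lower bounds

Fix an integer $k$ at which the maximum in (4) is attained. For $H=1,2,4,\dots$ define the box
$$B_H=[0,h]^k\times[0,h']^{d-k},\qquad h=H^{-\min\{k,\eta\}/k},\qquad h'=H^{-(\eta-k)_+/(d-k)},$$
where the second factor is absent if $k=d$. These boxes are nested, their sides are at least $1/H$, and $|B_H|=H^{-\eta}$. Therefore the function
$$w_\beta=\sup_H|B_H|^{-\beta}\,1_{B_H}$$
satisfies $w_\beta\ge1$ and $w_\beta^*(t)\le t^{-\beta}$. In particular, $w_0\equiv1$.

**Definition 2.1** *The class $\mathcal F$ is $\beta$-wide if there are $c_0>0$ and $f_0$ such that $\|f_0\|_{B^s_{pq}}<L$, $v\le f_0$ and $f_0+c_0w_\beta\le w$.*

The example is as follows.

**Lemma 2.1** *Assume (2) and (3). Let $H$ be a sufficiently large power of two and $M=\lceil H^{1+\theta/\kappa}\rceil$. There are functions $g^0_H,g^1_H\in C^\infty(\mathbb T^d)$ and a Borel set $G_H\subset\mathbb T^d$ with the following properties, where $c,C>0$ do not depend on $H$.*

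*(a) $0\le g^i_H\le w_\beta$ and $\|g^i_H\|_{B^s_{pq}}\le C$ for $i=0,1$.*

*(b) $\|g^1_H-g^0_H\|_{p_1}\ge cM^{-d\alpha_2}$.*

*(c) For each $x\in G_H$ there is $n\in[M,2M]$ such that $g^0_H=g^1_H$ on $\Gamma_n(x)$.*

*(d) $\liminf_{H\to\infty}|G_H\cap Q|\ge c|Q|$ for every cube $Q$.*

Superposing examples at many scales gives one function that is hard to estimate for almost all shifts.

**Theorem 2.1** *Assume (2) and (3), and let $\mathcal F$ be $\beta$-wide. For every sequence of estimators and every sequence $S_n\to\infty$ there is $f\in\mathcal F$ such that*
$$\limsup_{n\to\infty}S_nN^{\alpha}\,\mathcal R_n(f,x)=\infty\qquad\text{for almost every }x.$$

## 3 Upper bounds

Let $2\le H\le M\le\Xi$ be powers of two, and put $D=\Xi/M$ and $T=M/H$. Call the dyadic cubes of side $1/H$ *coarse*, and those of side $1/\Xi$ *fine*. For $M\le n<2M$, the *block* of $y$ is the part of $\Gamma_n(y)$ in the coarse cube containing $y$.

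Let $R_ng(y)$ be the average of $g$ over $\Gamma_n(y)$, and $U_ng(y)$ its average over the block of $y$. The mean square of the local averages seen by the design is
$$\Lambda_n(g;x)=R_n\big[(U_ng)^2\big](x).$$
For $\lambda>0$ put $z_k=\min\{1/\lambda,H^k\}$ and
$$\mathcal M(\lambda)=\max_{1\le k\le d}\max\Big\{\min\big(D^k,z_k^{1/(k+1)}\big),\ \min\big(D^k/T,z_k^{1/k}\big)\Big\}.$$

**Theorem 3.1** *Let $g:\mathbb T^d\to[0,1]$ be constant on the fine cubes. For all $\lambda,\epsilon>0$,*
$$\Big|\Big\{x:\max_{M\le n<2M}\Lambda_n(g;x)>\lambda\Big\}\Big|\le C(d,\epsilon)\,\Xi^\epsilon\,\mathcal M(\lambda)\,\frac{\|g\|_2^2}{\lambda}.\tag{7}$$

A union bound over $n$ would give the factor $M$ in place of $\mathcal M(\lambda)$.

We now define the estimator. Fix an integer $m>s$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $m$ on each dyadic cube of side $2^{-j}$, and put $\Pi_{-1}=0$.

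**Definition 3.1** *Given $n$, let $M$ be the power of two with $M\le n<2M$. Let $H=2^J$ be the largest power of two not exceeding $M^{\kappa/(\kappa+\theta)}$, and put*
$$\lambda=H^{-\eta},\qquad A=\lambda^{-\beta}\log M,\qquad t_j=(2^{jd}/N)^{1/2}\log M.$$
*Truncate the observations to $[-A,A]$. On each coarse cube, fit a polynomial of degree less than $m$ to the truncated observations by least squares, and call the result $\widetilde f$. With $\operatorname{soft}(z;t)=\operatorname{sign}(z)(|z|-t)_+$ applied pointwise, set*
$$\widehat f=\sum_{j=0}^J\operatorname{soft}\big((\Pi_j-\Pi_{j-1})\widetilde f;\,t_j\big),\qquad \widehat f_n=\min\{w,\max\{v,\widehat f\}\}.$$
*For the finitely many $n$ for which the fit may be non-unique, take $\widehat f=0$.*

Soft thresholding is standard (Donoho et al. (1995)). The new feature is the finest resolution $H$, which is smaller than $n$ by a power of $n$.

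**Theorem 3.2** *Assume (2) and (3), and let $\mathcal F$ be $\beta$-narrow. The estimator of Definition 3.1 obeys the constraints. For every $f\in\mathcal F$, almost every $x$ and every $\epsilon>0$, it satisfies*
$$\mathcal R_n(f,x)=O\big(N^{-\alpha_1}\log^2N+N^{-\alpha_2+\epsilon}\big).$$

## 4 Applications

By Theorems 2.1 and 3.2, $\alpha(\mathcal F)=\alpha$ for every class that is both $\beta$-narrow and $\beta$-wide. We give three instances, all under assumption (2).

**Corollary 4.1** *Let $v$ and $w$ be bounded, and suppose that $v\le f_0\le w-c_0$ for some $c_0>0$ and some $f_0$ with $\|f_0\|_{B^s_{pq}}<L$. Then, with $k=\min\{d,\lceil2sp\rceil\}$,*
$$\alpha(\mathcal F)=\min\Big\{\frac s{2s+d},\ \frac{sp}{dp_1}\cdot\frac{k(k+1)}{k(k+2)-sp}\Big\}.\tag{8}$$

This covers $0\le f\le1$ for every $L>0$, and any continuous constraints $v<w$ for large $L$. The second term in (8) has $d$ regimes, separated by $sp=\frac12,1,\dots,\frac{d-1}2$. Whenever it is smaller than the first term, (8) is strictly smaller than the white-noise exponent (6).

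**Corollary 4.2** *Let $w\equiv+\infty$, and suppose that some $f_0\ge v$ has $\|f_0\|_{B^s_{pq}}<L$. If $s>d/p-d/p_1$, then*
$$\alpha(\mathcal F)=\min\Big\{\frac s{2s+d},\ \Big(\frac sd-\frac1p+\frac1{p_1}\Big)\frac{(d+1)sp}{d(1+sp)}\Big\}.\tag{9}$$

Thus positivity alone gives the same exponent as no constraint. Variable upper constraints give the intermediate cases.

**Corollary 4.3** *If $\beta$ satisfies (3), $v\equiv0$ and $w=w_\beta$, then $\alpha(\mathcal F)$ is the number $\alpha$ in (5).*

For $p=p_1=2$ and $s>d/2$, the exponent in Section 4 of Dechevsky and MacGibbon (2009) is $s/(2s+d)$. The next result shows exactly how far it extends in the sense of Definition 1.1.

**Corollary 4.4** *Let $p=p_1=2$ and $0<s<d/2$.*

*(A) Under the conditions of Corollary 4.1, $\alpha(\mathcal F)=s/(2s+d)$ if and only if*
$$s\ge\max_{1\le k\le d}\frac{dk}{2(d+k(k+1))}.$$

*(B) Under the conditions of Corollary 4.2, $\alpha(\mathcal F)=s/(2s+d)$ if and only if*
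$$s\ge\frac d{1+\sqrt{4d+5}}.$$

*As $d\to\infty$, these thresholds are asymptotic to $\sqrt d/4$ and $\sqrt d/2$.*

Some values follow, with decimals rounded.

| $d$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Continuity threshold $d/2$ | 1/2 | 1 | 3/2 | 5 | 50 |
| One-sided constraint | 1/4 | 0.434 | 0.586 | 1.297 | 4.734 |
| Two bounded constraints | 1/6 | 1/4 | 1/3 | 0.682 | 2.381 |

## 5 Proofs

**Proof of Lemma 2.1.** Put $\lambda=H^{-\eta}$ and $\delta=h^{1/(k+1)}$. By (4),
$$\lambda^{1/p-\beta}=H^{-s},\qquad \delta^{k-\kappa}=H^{-\theta},\qquad \delta^{-k}\le1/h\le H\le M.\tag{P1}$$
Fix a non-zero $\varphi\in C_0^\infty(0,1)$ with $0\le\varphi\le1$. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $y\in[0,1)^d$ define
$$g^1_H(y)=\lambda^{-\beta}\prod_{i\le k}\varphi(y_i/h)\prod_{i>k}\varphi(y_i/h'),\qquad g^0_H(y)=g^1_H(y)\prod_{i\le k}\chi\big(\|My_i\|_{\mathbb T}/\delta\big).$$
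Both functions lie between $0$ and $w_\beta$, and are smooth once $\delta<1/6$.

An interval of length $\ell$ meets a $1/n$-periodic set of density $\varrho$ in measure between $\varrho(\ell-1/n)$ and $\varrho(\ell+1/n)$. Since $Mh\ge1$, the support of $g^0_H$ has measure at most $C\lambda\delta^k$. Each differentiation costs a factor $CH$ for $g^1_H$, and $CM/\delta$ for $g^0_H$. Thus (A3) and (P1) give
$$\|g^1_H\|_{B^s_{pq}}\le C,\qquad \|g^0_H\|_{B^s_{pq}}\le CH^{-s}\delta^{k/p}(M/\delta)^s=C(M/H)^sH^{-\theta/p}\le C.$$
This proves (a). Moreover, $\|g^1_H\|_{p_1}=c\lambda^{1/p_1-\beta}\asymp M^{-d\alpha_2}$ and $\|g^0_H\|_{p_1}\le C\delta^{k/p_1}\|g^1_H\|_{p_1}$. This proves (b).

For integers $0\le j\le\delta^{-k}$ let $E_j=\{t\in\mathbb T:\|(M+j)t\|_{\mathbb T}\le\delta\}$. Put
$$Z(x)=\sum_j\prod_{i\le k}1_{E_j}(x_i),\qquad G_H=\{Z>0\}.$$
Suppose that $x_1,\dots,x_k\in E_j$, and take $n=M+j$. If $y\in\Gamma_n(x)\cap B_H$ and $i\le k$, then
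$$\|My_i\|_{\mathbb T}\le\|nx_i\|_{\mathbb T}+jh\le2\delta.$$
Hence $g^0_H(y)=g^1_H(y)$. Both functions vanish outside $B_H$, so (c) follows.

Finally, let $I$ be an interval and let $u=|j-j'|>0$. The set $E_j\cap E_{j'}$ lies in $\{\|ut\|_{\mathbb T}\le2\delta\}$. The latter set consists of intervals of length $4\delta/u\ge4h\ge1/M$, at most $u|I|+2$ of which meet $I$. In each of them $E_j$ has density at most $4\delta$. Therefore
$$|E_j\cap I|=2\delta\big(|I|+O(1/M)\big),\qquad |E_j\cap E_{j'}\cap I|\le16\delta^2\big(|I|+2/u\big).$$
The average of $1/u$ over the pairs $j\ne j'$ tends to zero. So, for a fixed cube $Q$,
$$\int_QZ=(2^k+o(1))|Q|,\qquad \int_QZ^2\le(2^k+16^k+o(1))|Q|.$$
The Cauchy–Schwarz inequality gives (d). □

**Proof of Theorem 2.1.** We choose $f$ at random, as is usual for individual lower rates (Antos et al. (2000)), and apply Assouad's argument (see Tsybakov (2009)) at each scale.

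Choose large powers of two $H_l\to\infty$ such that $S_n\ge4^l$ for $n\ge H_l$. At stage $l$ we use functions $g_l^{\zeta}$ indexed by $\zeta\in\{0,1\}^{m_l}$, a set $G_l$ of shifts, and a grid size $n_l(x)\ge H_l$ for $x\in G_l$.

- If $\alpha_2\le\alpha_1$, let $m_l=1$. Take the functions, the set and the least admissible $n$ from Lemma 2.1 with $H=H_l$.
- If $\alpha_1<\alpha_2$, let $m_l=H_l^d$, with one bit for each dyadic cube of side $1/H_l$. On that cube, $g_l^\zeta$ is the bit times a translate of $H_l^{-s}\prod_i\varphi(H_ly_i)$. Put $G_l=\mathbb T^d$ and $n_l=\lfloor H_l^{(2s+d)/d}\rfloor$.

In both cases $0\le g_l^\zeta\le w_\beta$ and $\|g_l^\zeta\|_{B^s_{pq}}\le C$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniformly distributed, and put
$$f_\zeta=f_0+c_1\sum_{l\ge1}2^{-l}g_l^{\zeta_l}.$$
The sum has finitely many non-zero terms at each point in the first case, and converges uniformly in the second. For small $c_1$, every $f_\zeta$ belongs to $\mathcal F$.

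Fix $l$, a shift $x\in G_l$, and all stages other than $l$. Write $n=n_l(x)$. Changing one bit of $\zeta_l$ changes the law of the observations by at most $1/2$ in total variation. Indeed, in the first case the law does not change. In the second, the squared distance between the mean vectors is at most $c_1^2H_l^{-2s}(2n/H_l)^d\le2^dc_1^2\le\sigma^2$ for small $c_1$, and Pinsker's inequality applies. The $L_{p_1}$-distance $\Delta_l$ caused by changing one bit satisfies
$$m_l^{1/p_1}\Delta_l\ge c\,2^{-l}N^{-\alpha}.$$

Estimate each bit by the value whose function is nearer to $\widehat f_n$ in $L_{p_1}$ on the corresponding cube, or on $\mathbb T^d$ in the first case. If $W$ is the proportion of wrong bits, then
$$\|\widehat f_n-f_\zeta\|_{p_1}\ge\tfrac12\Delta_l(m_lW)^{1/p_1}\ge\tfrac12m_l^{1/p_1}\Delta_lW.$$
The average of $EW$ over $\zeta_l$ is at least $1/4$, and $0\le W\le1$. Hence, conditionally on the other stages, the inequality
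$$\mathcal R_n(f_\zeta,x)\ge m_l^{1/p_1}\Delta_l/16\tag{P2}$$
has probability at least $1/8$.

Let $G=\limsup_lG_l$. We have $|G\cap Q|\ge c|Q|$ for every cube $Q$, by Lemma 2.1(d) in the first case and trivially in the second. Lebesgue's density theorem shows that $G$ has full measure.

Fix $x\in G$ and $l_0$. Let $\Omega$ be the event that (P2) fails for all $l\ge l_0$ with $x\in G_l$. Then $\Pr(\Omega\mid\zeta_1,\dots,\zeta_{l-1})\le7/8$ for infinitely many $l$. These conditional probabilities converge almost surely to $1_\Omega$, so $\Pr(\Omega)=0$.

By Fubini's theorem there is one $\zeta$ for which, at almost every $x$, (P2) holds for infinitely many $l$. For these $l$ we have $S_nN^\alpha\mathcal R_n(f_\zeta,x)\ge c\,2^l$. □

**Proof of Theorem 3.1.** Let $X$ be the set in (7). We may assume $|X|>0$, so that $\lambda<1$ and $\mathcal M(\lambda)\ge1$. Put
$$\mu=|X|\lambda/\|g\|_2^2.$$
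Since $\int\Lambda_n\le\|g\|_2^2$, we have $\mu\le M\le\Xi$. Thus we may assume that $\Xi$ is large in terms of $d$ and $\epsilon$. In this proof, $\lesssim$ denotes an inequality up to a factor $C\Xi^{C\epsilon}$, with $C=C(d)$. As $\epsilon$ is arbitrary, it suffices to show $\mu\lesssim\mathcal M(\lambda)$.

We choose a random grid and a random point on it, and reveal the coordinates of the point one at a time. This is a pointwise form of the familiar tensorization by the chain rule for entropy.

*Step 1: a probability density.* Split $X$ into disjoint Borel sets $X_n\subset\{\Lambda_n>\lambda\}$. Define
$$a(n,y)=\frac{R_n1_{X_n}(y)}{|X|},\qquad u(n,y)=a(n,y)\,\frac{g(y)\,U_ng(y)}{\Lambda_n(g;y)},$$
with $u=0$ where $a=0$. The functions $a$ and $\Lambda_n$ are constant on grids, and $U_ng$ is constant on blocks. Hence
$$b:=U_nu=a\,(U_ng)^2/\Lambda_n,\qquad R_nu=a.$$
In particular, $u$ is a probability density for the product of counting measure in $n$ and Lebesgue measure in $y$. Let $(n,y)$ have this density. Almost surely,
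$$a\le\frac1{|X|},\qquad \frac{ab}{u^2}=\frac{\Lambda_n}{g^2}\ge\frac\lambda{g^2}\ge\lambda.\tag{P3}$$
Let $P$ denote averaging over fine cubes, and put $e=P\sum_nu(n,\cdot)$.

*Step 2: one coordinate at a time.* Let $u_i$ be the conditional density of $(n,y_i)$ given the fine intervals containing $y_1,\dots,y_{i-1}$. Using the univariate operators in the variable $y_i$, put
$$a_i=R_nu_i,\qquad b_i=U_nu_i,\qquad e_i=P\sum_nu_i.$$
At the random point $(n,y)$, all these quantities are almost surely positive and finite. Since $e_i/\Xi$ is the conditional probability of the fine interval containing $y_i$, we have $e=\prod_ie_i$.

We claim that each of the following variables has expectation at most one:
$$\frac{g^2}{e\|g\|_2^2},\qquad\frac{a_i}{b_i},\qquad\frac{b_i}{u_i},\qquad\frac au\prod_i\frac{u_i}{a_i},\qquad\frac bu\prod_i\frac{u_i}{b_i},\qquad\frac eu\cdot\frac{u_i}{e_i}.\tag{P4}$$
Undefined ratios are read as zero in the verification.

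- The first variable is constant on fine cubes, so $\sum_nu$ can be replaced by $e$ in its expectation.
- The second is constant on univariate blocks, so $u_i$ can be replaced by $b_i$ in its conditional expectation. This leaves at most $\sum_n\int a_i=1$. The third has conditional expectation at most $\sum_n\int b_i=1$.
- The ratio $u_i/a_i$ depends only on $n,y_1,\dots,y_i$, and its grid average in $y_i$ is at most one. Averaging successively in $y_d,\dots,y_1$ gives $R_n\prod_i(u_i/a_i)\le1$. Since $a$ is constant on grids, the fourth expectation is at most $\sum_n\int a=1$. The same argument with blocks treats the fifth.
- The sum $\sum_nu_i/e_i$ has average at most one on every fine cube. So the sixth expectation is at most $\int e=1$.

Put
$$m_i=\frac{e_ib_i}{u_i^2},\qquad r_i=m_ia_i,\qquad \lambda_i=\frac{a_i}{b_i},$$
and
$$\rho(z)=\max\big\{1,\ \min(D,\sqrt z),\ \min(D/T,z)\big\}.$$
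Apply Lemma P1, which follows this proof, to each conditional density $u_i$. With probability tending to one as $\Xi\to\infty$,
$$m_i\le\Xi^\epsilon\big(1+\rho(b_i)/a_i\big),\qquad i=1,\dots,d.\tag{P5}$$
By Markov's inequality, we can fix a point at which (P3) and (P5) hold and all the variables (P4) are at most $\Xi^\epsilon$.

*Step 3: consequences at this point.* From (P3) and (P4),
$$m_i\gtrsim\frac eu\prod_j\frac{b_j}{u_j}\gtrsim\frac{eb}{u^2}\ge\frac{|X|\,e\lambda}{g^2}\gtrsim\mu,\qquad\qquad \prod_ir_i=e\prod_i\frac{a_ib_i}{u_i^2}\gtrsim\frac{eab}{u^2}\gtrsim\mu.\tag{P6}$$
Likewise $\prod_i\lambda_i\gtrsim\prod_i(a_ib_i/u_i^2)\gtrsim\lambda$, and $\lambda_i\lesssim1$. A univariate block contains at least $n/(2H)$ points, so also $\lambda_i\ge1/(2H)$. Consequently, every set $I$ of $k\ge1$ indices satisfies
$$\prod_{i\in I}\lambda_i\gtrsim\max\{\lambda,H^{-k}\}=1/z_k.\tag{P7}$$

*Step 4: counting the coordinates that contribute.* If some $m_i\le2\Xi^\epsilon$, then $\mu\lesssim1$ by (P6), and we are done. Otherwise (P5) gives $r_i\le2\Xi^\epsilon\rho(b_i)$ for all $i$.

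Let $I=\{i:r_i>2\Xi^\epsilon\}$ and $k=\#I$. By (P6), $\mu\lesssim\prod_{i\in I}r_i$, so we may assume $k\ge1$. For $i\in I$ we have $\rho(b_i)>1$. Since $b_i=r_i/(m_i\lambda_i)$ and $m_i\gtrsim\mu$, each $i\in I$ satisfies one of
$$\text{(i)}\quad r_i\lesssim D,\quad \lambda_i\lesssim\frac1{\mu r_i};\qquad\qquad\text{(ii)}\quad r_i\lesssim\frac DT,\quad \lambda_i\lesssim\frac1\mu.$$

If (i) holds throughout $I$, then $\mu\lesssim D^k$, and (P7) gives $1/z_k\lesssim\mu^{-k-1}$. If (ii) holds at least once, then $\mu\lesssim D^k/T$, and (P7) gives $1/z_k\lesssim\mu^{-k}$, because $r_i\ge1$ on $I$. In both cases $\mu\lesssim\mathcal M(\lambda)$. □

It remains to prove the univariate statement used in (P5). In the next two lemmas $d=1$, the indices $n,n'$ run over the integers in $[M,2M)$, and $\tau$ is the largest number of positive divisors of an integer in $[1,\Xi]$. Recall that $\tau\le C_\epsilon\Xi^\epsilon$ for every $\epsilon>0$.

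**Lemma P1** *Let $(n,y)$ have any probability density $u$, and put $a=R_nu$, $b=U_nu$ and $e=P\sum_nu$. For $W\ge1$,*
$$\Pr\Big\{\frac{eb}{u^2}>W\Big(1+\frac{\rho(b)}a\Big)\Big\}\le\frac C\Xi+\frac{C\tau\log^4\Xi}{\sqrt W},$$
*where $C$ is an absolute constant.*

We deduce this from a bound on overlaps. Estimating overlaps pair by pair in $L_2$ follows the method of Córdoba (1977).

**Lemma P2** *For each $n$, let $B_n\subset X_n\subset\mathbb T$ be Borel sets such that $X_n$ is a union of grids of size $n$ and $B_n$ is a union of their blocks. Suppose that $R_n1_{B_n}\le\lambda$ and $\sum_n|X_n|\le\Sigma$, where $\lambda,\Sigma>0$. Then $F=\sum_n1_{B_n}$ satisfies*
$$\|PF\|_2^2\le C\tau^2\lambda\Sigma\Big(1+\Sigma\,\rho\Big(\frac1{\lambda\Sigma}\Big)\Big),$$
*where $C$ is an absolute constant.*

**Proof of Lemma P1.** Each of $u,a,b,e$ is smaller than $\Xi^{-2}$ with probability at most $M\Xi^{-2}\le1/\Xi$. Each of the events $a>\Xi u$ and $b>\Xi u$ also has probability at most $1/\Xi$. Discard these six events.

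We always have $e\le\Xi$. On the remaining part of the event in the lemma, $u^2<eb\le\Xi^2u$. So all four quantities lie in $[\Xi^{-2},\Xi^3]$ there.

Cover this part by $O(\log^4\Xi)$ events $\mathcal A$ of the form
$$u\in[u_0,2u_0),\quad a\in[a_0,2a_0),\quad b\in[b_0,2b_0),\quad e\in[e_0,2e_0),$$
each of which meets it. For one such event put
$$X_n=\{a_0\le a(n,\cdot)<2a_0\},\qquad B_n=X_n\cap\{b(n,\cdot)\ge b_0\},\qquad E_0=\{e\ge e_0\}.$$
Since $R_nb=a$, Lemma P2 applies with $\Sigma=1/a_0$ and $\lambda=2a_0/b_0$. The set $E_0$ is a union of fine intervals, and $|E_0|\le1/e_0$. Hence
$$\Pr(\mathcal A)^2\le\Big(2u_0\int_{E_0}PF\Big)^2\le C\tau^2\frac{u_0^2}{e_0b_0}\Big(1+\frac{\rho(b_0)}{a_0}\Big)\le\frac{C\tau^2}W.$$
The last step uses a point of $\mathcal A$ that belongs to the event in the lemma. Summing $\Pr(\mathcal A)$ over the cover completes the proof. □

**Proof of Lemma P2.** Let $K_H$ and $K_\Xi$ be the Fejér kernels described in the Appendix. Then $\|PF\|_2^2\le5S$, where
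$$S=\langle F,K_\Xi*F\rangle=\sum_{n,n'}S_{nn'},\qquad S_{nn'}=\langle1_{B_n},K_\Xi*1_{B_{n'}}\rangle=S_{n'n}\ge0.$$
Omit all $n$ with $|X_n|=0$. Note that $|B_n|\le\lambda|X_n|$. Write
$$\psi_n(y)=K_\Xi*1_{X_n}(y)=\sum_{|m|n<\Xi/2}\gamma_n(m)\exp(2\pi\mathrm i\,mny),$$
and put $\gamma_n(m)=0$ for other $m$. We have $|\gamma_n(m)|\le\gamma_n(0)=|X_n|$ and $\sum_m|\gamma_n(m)|^2\le|X_n|$. We bound $S$ in three ways.

*First bound.* Since $\psi_n\le2D|X_n|$,
$$S\le2D\lambda\Sigma^2.\tag{P8}$$

*Second bound.* Let $\Psi=\sum_n1_{X_n}$ and $\Psi_0=\Psi-\int\Psi$. A non-zero frequency of modulus at most $\Xi$ occurs in at most $\tau$ of the functions $1_{X_n}$. Therefore
$$\langle\Psi_0,K_\Xi*\Psi_0\rangle\le\tau\Sigma.\tag{P9}$$
Convolution with $K_\Xi$ is positive semidefinite, so $S\le\langle F,K_\Xi*\Psi\rangle\le\lambda\Sigma^2+(S\tau\Sigma)^{1/2}$. Thus
$$S\le2\lambda\Sigma^2+\tau\Sigma.\tag{P10}$$

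*Third bound.* Put
$$V_n\psi(y)=\frac1n\sum_{i=0}^{n-1}K_H(i/n)\,\psi(y+i/n).$$
For $\psi\ge0$ we have $U_n\psi\le10V_n\psi$. As $B_n$ is a union of blocks,
$$S_{nn'}\le\langle1_{B_n},\psi_{n'}\rangle=\langle1_{B_n},U_n\psi_{n'}\rangle\le10\langle1_{B_n},V_n\psi_{n'}\rangle.$$
Moreover,
$$V_n\psi_{n'}(y)=\sum_{(m,m')\in Z}\widehat K_H(m'n'-mn)\,\gamma_{n'}(m')\exp(2\pi\mathrm i\,m'n'y),$$
where
$$Z=\{(m,m')\in\mathbb Z^2:\ |mn|\le\Xi,\ |m'n'|\le\Xi,\ |m'n'-mn|<H\}.$$
These are the lattice points of a symmetric convex set of area at most $4\Xi H/M^2=4D/T$. We sort the pairs $(n,n')$ into three classes, each invariant under interchanging $n$ and $n'$.

(a) *$Z$ spans $\mathbb R^2$.* Its convex hull has area $\mathsf a\ge2$. Pick's formula gives $\#Z\le2\mathsf a+2\le12D/T$. So $V_n\psi_{n'}\le12(D/T)|X_{n'}|$, and these pairs contribute at most $C(D/T)\lambda\Sigma^2$.

(b) *$m'n'=mn$ throughout $Z$.* Then $V_n\psi_{n'}=R_n\psi_{n'}$, so $S_{nn'}\le10\lambda\langle1_{X_n},\psi_{n'}\rangle$. By (P9), these pairs contribute at most $10\lambda(\Sigma^2+\tau\Sigma)$.

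(c) *The remaining pairs.* Here $Z$ consists of multiples of a primitive vector $(l,l')\in Z$, and $t=l'n'-ln\ne0$. Since $H\le M$, we can take $l,l'\ge1$. Interchanging $n$ and $n'$ interchanges $l$ and $l'$. Define
$$\phi_n(l)=\frac1{|X_n|}\sum_{j\ne0}|\gamma_n(jl)|^2,\qquad\text{so that}\qquad\sum_{l\ge1}\phi_n(l)\le\tau.$$

Let $\mathcal S(n)$ be the set of $n'$ for which $(n,n')$ is of class (c) and $\phi_{n'}(l')\le\phi_n(l)$. Every pair of class (c) satisfies this inequality in at least one of its two orders. Hence these pairs contribute at most
$$2\sum_n\sum_{n'\in\mathcal S(n)}S_{nn'}\le20\lambda\Sigma^2+20\sum_n\langle1_{B_n},G_n\rangle,$$
where
$$G_n(y)=\sum_{n'\in\mathcal S(n)}\sum_{j\ne0}\widehat K_H(jt)\,\gamma_{n'}(jl')\exp(2\pi\mathrm i\,jl'n'y).$$

Let $\mathcal S(n,t)$ be the part of $\mathcal S(n)$ with a given value of $t$. For fixed $n,t,l$, the integer $n'$ divides $t+ln\in[1,\Xi]$, so it has at most $\tau$ possible values. Therefore
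$$\sum_{n'\in\mathcal S(n,t)}\phi_{n'}(l')\le\sum_{n'\in\mathcal S(n,t)}\phi_n(l)\le\tau^2.$$

On a grid of size $n$, the frequency $jl'n'$ reduces to $jt$. The values $jt$ that occur satisfy $0<|jt|<H/2$, so different values are incongruent modulo $n$. Each has at most $2\tau$ factorizations. Parseval's identity on the grid, followed by the inequalities of Minkowski and Cauchy–Schwarz, gives
$$\begin{aligned}R_n(G_n^2)&\le2\tau\sum_t\sum_{j\ne0}\Big(\sum_{n'\in\mathcal S(n,t)}|\gamma_{n'}(jl')|\Big)^2\\&\le2\tau\sum_t\Big(\sum_{n'\in\mathcal S(n,t)}\big(|X_{n'}|\,\phi_{n'}(l')\big)^{1/2}\Big)^2\le2\tau^3\Sigma.\end{aligned}$$
Applying Cauchy–Schwarz on each grid in $X_n$, we get $\langle1_{B_n},G_n\rangle\le|X_n|(2\tau^3\lambda\Sigma)^{1/2}$.

Adding the three classes yields
$$S\le C\tau^2\big(\lambda\Sigma^2(1+D/T)+\lambda\Sigma+\lambda^{1/2}\Sigma^{3/2}\big).\tag{P11}$$
With $z=1/(\lambda\Sigma)$, the bounds (P8), (P10) and (P11) give
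$$\frac S{C\tau^2\lambda\Sigma^2}\le\min\Big\{D,\ 1+z,\ 1+\frac1\Sigma+\sqrt z+\frac DT\Big\}\le\frac1\Sigma+4\rho(z).$$
This proves the lemma. □

**Proof of Theorem 3.2.** The final truncation to $[v,w]$ does not increase the error, so it suffices to treat $\widehat f$. Let $M$ be large. Put $f_j=\Pi_jf$ and
$$r_M=\lambda^{1/p_1-\beta}\asymp N^{-\alpha_2}.$$
The choices in Definition 3.1 give
$$H^{-\kappa}=\lambda^{1-p\beta},\qquad T^\kappa\ge H^\theta.\tag{P12}$$

*Step 1: large values of $f$.* Let $f^\sharp=|f|\,1\{|f|>K\lambda^{-\beta}\}$. This function vanishes outside a set of measure $\lambda$, so $\|f^\sharp\|_{p_1}\le Cr_M$. By (A1),
$$|f_J|\le C\lambda^{-\beta}+C\overline\Pi_Jf^\sharp.\tag{P13}$$
It follows that $|f-f_J|\le\min\{|f-f_J|,C\lambda^{-\beta}\}+f^\sharp+C\overline\Pi_Jf^\sharp$. Using (A2) and (P12),
$$\|f-f_J\|_{p_1}\le C\big(\lambda^{-\beta(p_1-p)}H^{-\kappa}\big)^{1/p_1}+Cr_M\le Cr_M.\tag{P14}$$

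*Step 2: the mean of the fit.* Let $\phi(z)$ be the expectation of $z+\sigma\xi$ after truncation to $[-A,A]$. The function $\phi$ is 1-Lipschitz and bounded by $A$, and
$$|\phi(z)-z|\le(|z|-A/2)_++E(\sigma|\xi|-A/2)_+.$$
The last term decays faster than any power of $M$. With $\mathcal L$ denoting the least-squares operator,
$$E\widetilde f-f_J=\mathcal L\big(\phi(f_J)-f_J\big)+\mathcal L\big(\phi(f)-\phi(f_J)\big).$$
By (P13) and (A4), the first term has $L_{p_1}$-norm at most $Cr_M$.

For the second term, take the step functions $d_j$ from (A2), and for $j>J$ put
$$g_j=\min\{1,d_j/(2A)\}^{p_1/2}.$$
Since $p_1\ge p$,
$$\|g_j\|_2^2\le CA^{-p}2^{-j\kappa}\le C\lambda(H/2^j)^\kappa.\tag{P15}$$
For almost every $x$, we have $f_j\to f$ at all points of all the grids $\Gamma_n(x)$. At these points $|\phi(f)-\phi(f_J)|\le2A\sum_{j>J}g_j^{2/p_1}$. Since $p_1\ge2$, Jensen's inequality gives $U_n(g_j^{2/p_1})\le(U_ng_j)^{2/p_1}$. Thus (A4) implies
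$$\big\|\mathcal L\big(\phi(f)-\phi(f_J)\big)\big\|_{p_1}\le CA\sum_{j>J}\Lambda_n(g_j;x)^{1/p_1}.\tag{P16}$$

*Step 3: aliasing.* Apply Theorem 3.1 to $g_j$ with $\Xi=\max\{2^j,M\}$. We first show that
$$\mathcal M(\lambda)\,\|g_j\|_2^2\le C\lambda.\tag{P17}$$
If $2^j\le M$, then $D=1$ and $\mathcal M(\lambda)=1$, so (P15) suffices. Otherwise $2^j/H=DT$, and we need $\mathcal M(\lambda)\le(DT)^\kappa$.

The terms with $k\le\kappa$ clearly satisfy this. For $k>\kappa$, bound each minimum by the geometric mean with weights $\kappa/k$ and $1-\kappa/k$. Since $z_k=H^{\min\{k,\eta\}}$, formulas (4) and (P12) give
$$\begin{aligned}\min\big(D^k,z_k^{1/(k+1)}\big)&\le D^\kappa H^\theta\le(DT)^\kappa,\\ \min\big(D^k/T,z_k^{1/k}\big)&\le D^\kappa T^{-\kappa/k}H^{\theta(k+1)/k}\le(DT)^\kappa.\end{aligned}$$
This proves (P17).

Fix $\epsilon>0$ and put $\nu=1+2p_1/\kappa$. There are $O(\log M)$ indices $j$ with $2^j\le M^\nu$. The function $\mathcal M$ is non-increasing, so for each of them Theorem 3.1 and (P17) give
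$$\big|\{x:\max_n\Lambda_n(g_j;x)>M^\epsilon\lambda\}\big|\le CM^{-\epsilon/2}.$$
For the other indices, $\int\Lambda_n\le\|g_j\|_2^2$ and (P15) give
$$\int\sum_{M\le n<2M}\ \sum_{2^j>M^\nu}\Lambda_n(g_j;x)^{1/p_1}\,dx\le C\lambda^{1/p_1}/M.$$

Use Markov's inequality for this integral, and then the Borel–Cantelli lemma over the powers of two $M$. For almost every $x$ and all large $n$, the sum in (P16) is at most $CM^\epsilon\lambda^{1/p_1}$. Consequently,
$$\|E\widetilde f-f_J\|_{p_1}\le CM^\epsilon r_M\log M.\tag{P18}$$

*Step 4: thresholding.* For real $a,b,c$,
$$|\operatorname{soft}(a+b+c;t)-a|\le\min\{|a|,2t\}+|b|+(|c|-t)_+.$$
We use this at each level $j\le J$, with
$$a=f_j-f_{j-1},\qquad b=(\Pi_j-\Pi_{j-1})(E\widetilde f-f_J),\qquad c=(\Pi_j-\Pi_{j-1})(\widetilde f-E\widetilde f).$$
The terms $b$ are controlled by (A1) and (P18).

By (A1) and (A4), the value of $c$ at a point is a centred linear combination of at most $CN2^{-jd}$ truncated observations, with coefficients bounded by $C2^{jd}/N$. It is therefore a Lipschitz function of the errors with constant $C(2^{jd}/N)^{1/2}$. By Gaussian concentration, $E\|(|c|-t_j)_+\|_{p_1}$ decays faster than any power of $M$, uniformly in $j\le J$.

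Finally,
$$\big\|\min\{|f_j-f_{j-1}|,2t_j\}\big\|_{p_1}\le C\min\big\{t_j,\ t_j^{1-p/p_1}2^{-j\kappa/p_1}\big\}.$$
Define the real number $j_0$ by $2^{j_0}=N^{1/(2s+d)}$. For $j\le j_0$, the first entry is at most $N^{-\alpha_1}\log M$. The second entry is geometric in $j$, so on $j_0\le j\le J$ it is largest at an endpoint. At $j_0$ it is at most $N^{-\alpha_1}\log M$. At $J$ it is at most $H^{-\kappa/p_1}\log M\le r_M\log M$.

Summing over the $O(\log M)$ levels and adding (P14), we obtain
$$\mathcal R_n(f,x)\le C\big(N^{-\alpha_1}+M^\epsilon r_M\big)\log^2M$$
for almost every $x$ and all large $n$. Letting $\epsilon$ tend to zero along a sequence completes the proof. □

**Proof of Corollaries 4.1–4.3.** In Corollary 4.1 the class is $0$-narrow and $0$-wide. Here $\eta=\kappa$ and $\theta=\kappa\max_k\vartheta_k$, where $\vartheta_k=(k-\kappa)/(k(k+1))$. Since
$$\vartheta_{k+1}-\vartheta_k=\frac{2\kappa-k}{k(k+1)(k+2)},$$
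the maximum is attained at $k=\min\{d,\lceil2\kappa\rceil\}$. Substitution in (5) gives (8).

In Corollary 4.2 the class is $\beta$-narrow and $\beta$-wide for $\beta=1/p-s/d<1/p_1$. Then $\eta=d$ and $\theta=(d-\kappa)/(d+1)$, which gives (9).

In Corollary 4.3 the class is $\beta$-narrow because $w_\beta^*(t)\le t^{-\beta}$. It is $\beta$-wide with $f_0=0$. □

**Proof of Corollary 4.4.** For $p=p_1=2$ we have $\kappa=2s$ and $\eta(1/p_1-\beta)=s$. Hence $\alpha_2\ge\alpha_1$ is equivalent to $\kappa^2\ge d\theta$.

In case (A) this says that $\kappa k(k+1)\ge d(k-\kappa)$ for all $k\le d$. In case (B) it says that $(d+1)\kappa^2+d\kappa-d^2\ge0$. Solving for $s$ gives the two thresholds. For the asymptotics in (A), use $d+k^2\ge2k\sqrt d$ in one direction and $k=\lfloor\sqrt d\rfloor$ in the other. □

## 6 Concluding remarks

**Remark 6.1** The factor $\kappa/(\kappa+\theta)$ in (5) arises because one shift must serve all sample sizes. If only $n=2,4,8,\dots$ are used, take $H=n/C$ in Definition 3.1, with $C$ a large power of two. Replace Theorem 3.1 by Markov's inequality for the single function $\Lambda_n$. The same proof then gives Theorem 3.2 without this factor. For bounded constraints this recovers the exponent (6).

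**Remark 6.2** The obstruction in Lemma 2.1 does not involve the noise, since the two functions agree at every design point. Nor does it depend on the choice of a representative of $f$. If $\beta=0$ and $f_0$ is continuous, the function constructed in Theorem 2.1 is continuous.

**Remark 6.3** Our estimator is not smooth. For continuous $v<w$, its last step can be replaced by the constrained $\varepsilon$-smoothing of Dechevsky and MacGibbon (2009, formulas (6)–(7)). This adds at most the $L_{p_1}$-modulus of continuity of $f$ and the uniform moduli of $v$ and $w$, at a step of order $\varepsilon$. These tend to zero uniformly on $\mathcal F$. So Theorem 3.2 remains valid if $\varepsilon$ decreases fast enough with $n$.

**Remark 6.4** We have determined exponents only, and do not know the smallest factor that can replace $N^\epsilon$ in Theorem 3.2. The estimator uses $s$, $p$ and $\beta$, and adaptation to them is not studied here. Losses with $p_1<\max\{p,2\}$, and deterministic designs other than cubic grids, are also outside our results.

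## Appendix: Preliminaries and notation

All functions are Borel measurable, and estimators are jointly measurable in the shift, the observations and the argument. We write $|E|$ for Lebesgue measure, $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and $f^*$ for the decreasing rearrangement of $|f|$. Dyadic cubes are half-open. Unless stated otherwise, constants depend only on the fixed parameters of the problem and on $\epsilon$.

The space $B^s_{pq}=B^s_{pq}(\mathbb T^d)$ is normed by
$$\|f\|_p+\Big(\int_0^1\big(t^{-s}\omega_m(f;t)_p\big)^q\,\frac{dt}t\Big)^{1/q},$$
with the usual change for $q=\infty$. Here $\omega_m$ is the integral modulus of smoothness of order $m>s$. Let $\overline\Pi_j$ denote averaging over dyadic cubes of side $2^{-j}$.

**(A1)** We have $|\Pi_jf|\le C\,\overline\Pi_j|f|$. In particular, the $\Pi_j$ are uniformly bounded on $L_p$ and $L_{p_1}$.

**(A2)** Whitney's inequality gives $\|f-\Pi_jf\|_p\le C2^{-js}\|f\|_{B^s_{pq}}$ (see DeVore and Popov (1988)). These bounds are summable, so $\Pi_jf\to f$ almost everywhere. For $f\in\mathcal F$, the step functions $d_j=C\,\overline\Pi_j|f-\Pi_{j-1}f|$ satisfy
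$$|\Pi_jf-\Pi_{j-1}f|\le d_j,\qquad \|d_j\|_p\le C2^{-js}.$$
It follows that $\|\Pi_jf\|_\infty\le C2^{j(d/p-s)}$, and so $f^*(t)\le C2^{j(d/p-s)}+Ct^{-1/p}2^{-js}$. Taking $2^{-jd}\asymp t$ gives $f^*(t)\le Ct^{-(1/p-s/d)}$, as stated after Definition 1.2.

**(A3)** Suppose that $b\ge1$ and $\|\partial^\gamma g\|_p\le ab^{|\gamma|}$ for $|\gamma|\le m$. Then $\omega_m(g;t)_p\le Ca\min\{1,(bt)^m\}$, and hence $\|g\|_{B^s_{pq}}\le Cab^s$.

**(A4)** Let $\mathcal Lz$ be the least-squares fit of Definition 3.1 to data $z$ on $\Gamma_n(x)$. For $n/H$ large enough, $\mathcal L$ reproduces the range of $\Pi_J$. On each coarse cube, $|\mathcal Lz|$ is then at most $C$ times the average of $|z|$ over the design points in that cube. Indeed, the empirical Gram matrix of the rescaled monomials converges to a positive definite matrix as $n/H\to\infty$, uniformly in $x$. Consequently,
$$\|\mathcal Lz\|_{p_1}^{p_1}\le C\,R_n\big[(U_n|z|)^{p_1}\big](x).$$

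The operators $R_n$, $U_n$ and $P$ are conditional expectations for Lebesgue measure, and $R_nU_n=R_n$. Each is the tensor product of its univariate versions. A block has at least $(n/(2H))^d$ points.

For an even integer $H\ge2$, the Fejér kernel $K_H$ is defined by its Fourier coefficients $\widehat K_H(j)=(1-2|j|/H)_+$. It is even and non-negative, has integral one, and satisfies $K_H(t)\ge2H/\pi^2\ge H/5$ for $|t|\le1/H$.
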